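\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}

\title{Annihilator Fitting: Learning Soft Segmentations\\ of Decision Weights in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A soft segmentation scores decisions with a softmax blend of $K$ expert weight vectors and is trained from one binary outcome per logged decision. Its existing guarantees assume that the gate is known or that training ends near the truth. Tensor methods for mixtures of experts do not remove these assumptions: the experts are blended inside a nonlinear link, so the response is not a mixture.

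We prove that the gate and the experts can be learned together in time polynomial in $K$, the dimensions, and the inverse accuracy. We require a known smooth design, nondegenerate parameters, and logits of bounded scale. The guarantee is uniform from nearly flat gates to hard routing. Near-optimal decisions can be learned even when the link is unknown. When the segments overlap, a final convex step attains the parametric rate of the oracle-gate estimator, with the gate parameters added to the count.

The method rests on a structural fact. For every link, the response solves a system of linear second-order differential equations whose coefficients encode the experts. We show that moments of constant order reveal enough of this system to recover them.
\end{abstract}

\section{Introduction}

A decision system often has a capable solver but no reliable objective to give it. Each candidate decision $d$ has a vector of factors $z(x,d)$, the right trade-off among them depends on the context $x$, and the only evidence is a log of past decisions and outcomes. \citet{hu2026} call this problem contextual decision-weight learning. Their model, output-targeted soft segmentation (OTSS), is
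\[
\Pr(Y=1\mid x,d)=\sigma\bigl(b(x)+w(x)^\top z(x,d)\bigr),
\qquad
w(x)=\sum_{k=1}^K\alpha_k(x)\beta_k,
\]
with logistic link $\sigma$ and softmax gate $\alpha$. The solver receives $w(x)$.

Their argument for the model is a rate comparison: squared weight error $n^{-1}$ for soft segments against $n^{-2/3}$ for hard ones. The soft rate is proved for a known gate. Its extension to a learned gate assumes local identification and conditions on the estimator lying near the truth. This leaves open the question on which the comparison depends: \emph{can a soft segmentation be found efficiently from the log alone?}

The obstacle is the position of the blend. In a mixture of experts the response is $\sum_k\alpha_k(x)\sigma(\beta_k^\top z)$. Its averaged $z$-derivatives are tensors of rank $K$ whose components are the experts. In OTSS the same derivatives average $w(x)^{\otimes j}$ over a continuum of blends. No observation is generated by a single expert, and no context need be close to one.

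We therefore estimate a different object: the linear differential operators that annihilate the response. They form a vector space, so they can be fitted by linear algebra. Only finitely many noisy moments are available, so the fitted space may contain false operators. Our main technical result shows that true and false operators alike satisfy a cubic equation at every expert. The true ones leave only one other family of solutions, the differences of two experts, and the triangle inequality removes those.

The closest algorithmic work concerns experts combined outside the link. \citet{sedghi2016} treat constant mixing weights. \citet{makkuva2019} recover experts first and a bounded softmax gate second, for Gaussian inputs and gates orthogonal to the experts. We follow their order of stages. \citet{liao2025} analyze gradient flow for an orthonormal teacher with sigmoid gates, and \citet{candocia2026} analyze gradient EM for well-separated Gaussian clusters. All of these use a response with one summand per expert. General multi-index learners search over the hidden subspace, at a cost exponential in its dimension \citep{diak2025}, and here that dimension is at least $2K-1$. Statistical analyses of softmax gating study global optimizers, and differential identities appear in them as a cause of slow rates \citep{nguyen2024}. To our knowledge, no algorithm polynomial in $K$ was known for a softmax blend inside a nonlinear link.

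Several ingredients are borrowed. Derivative moments come from score functions \citep{janzamin2014}, and fitting equations in weak form is standard in system identification \citep{messenger2021}. Our equations are a softmax counterpart of the Euler--Poisson system for Dirichlet averages \citep{carlson1977}. The decoding adapts the random contractions of Jennrich's algorithm \citep{harshman1970} and basis pursuit \citep{chen1998}. The later stages adapt loss correction for noisy labels \citep{patrini2017} and the GLM-tron \citep{kakade2011}. Our contributions are as follows.
\begin{itemize}
\item We show that constant-order moments determine the expert directions stably and efficiently, however sharp the gate is (Propositions~\ref{prop:vertex} and~\ref{prop:experts}).
\item We learn the whole model in polynomial time without a warm start (Theorem~\ref{thm:main}), and learn decisions without knowing the link (Corollary~\ref{cor:link}).
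\item Under overlap, we prove that the Fisher information is nonsingular and compute an estimator with the parametric rate (Theorem~\ref{thm:rate}).
\item We show that without independence of the experts the problem contains sparse parity with noise (Proposition~\ref{prop:hard}).
\end{itemize}

\section{Problem Setup}

\subsection{Model and logged data}

We observe independent copies of $(\xi,Y)$. Here $\xi=(x,z)\in\R^p\times\R^J$ consists of the context and the factors of the logged decision. Write $\bar x=(1,x)$. The number $K\ge2$ of experts is known. Expert $k$ has gate score $g_k=a_k^\top x+c_k$ and logit $\zeta_k=\psi_k^\top\bar x+\beta_k^\top z$, and
\begin{equation}\label{eq:model}
\alpha_k=\frac{e^{\tau g_k}}{\sum_je^{\tau g_j}},\qquad
t=\sum_k\alpha_k\zeta_k,\qquad
m(\xi):=\Pr(Y=1\mid\xi)=\sigma(t).
\end{equation}
This is OTSS with baseline $b=\sum_k\alpha_k\psi_k^\top\bar x$, which includes a common affine baseline. The sharpness $\tau\in(0,\infty]$ is unknown, and $\tau=\infty$ means hard routing to the largest score.

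\paragraph{Working assumptions.}
Fix a conditioning parameter $\kappa\ge2$, a logit scale $L\ge1$, and an integer $r$.
\begin{enumerate}[label=(A\arabic*)]
\item \textbf{Smooth known design.} The vector $\xi$ has a known $C^\infty$ density $\rho$. Its coordinates and the scores $S_\nu=(-\partial)^\nu\rho/\rho$ have finite moments of all orders. The coordinates, and the scores with $|\nu|\le r$, have $L^r$ norm at most $\kappa$.
\item \textbf{Independent experts.} The matrix $B=[\beta_1,\dots,\beta_K]$ has $K$ singular values in $[1/\kappa,\kappa]$, and $\|\psi_k\|\le\kappa$.
\item \textbf{Nondegenerate gate.} We have $\|a_k\|,|c_k|\le\kappa$, $\E\alpha_k\ge1/\kappa$, and $\|a_k-a_l\|\ge1/\kappa$ for $k\ne l$. If $\tau<\infty$, the matrix with rows $\tau(a_k-a_K)$, $k<K$, has $K-1$ singular values of size at least $1/\kappa$.
\item \textbf{Logit scale.} For every $k$, $\E e^{|\zeta_k|}\le\kappa$, and $\E[\alpha_k^3y^2t^4]\le L^4\,\E[\alpha_k^3y^2]$ for every affine function $y$ of $\xi$.
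\end{enumerate}
Assumption (A1) allows non-Gaussian contexts, compact support, and a logging policy that depends on the context. Assumption (A3) puts no upper bound on $\tau$ and no rank condition on a hard gate. The second part of (A4) holds whenever $|t|\le L$. Appendix~\ref{app:scope} verifies it for Gaussian designs.

\subsection{Target criterion}

We measure the weight error $\E\|\hat w(x)-w(x)\|^2$ and the regret
\[
\mathrm{Reg}(x)=\max_d w(x)^\top z(x,d)-w(x)^\top z(x,\hat d(x)),
\qquad \hat d(x)\in\arg\max_d\hat w(x)^\top z(x,d).
\]
The feasible set at deployment is arbitrary, provided the maxima exist and $\|z(x,d)\|\le B_z$. Optimality of $\hat d$ gives
\begin{equation}\label{eq:regret}
\mathrm{Reg}(x)\le2B_z\|\hat w(x)-w(x)\|.
\end{equation}

Let $\delta\in(0,1)$ be the failure probability and put $N=\kappa(p+J+K)/\delta$. We write $X\lesssim X'$ if $X\le N^CX'$ for a constant $C$ depending only on $L$. Running times count arithmetic operations and evaluations of scores and elementary functions.

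\section{Annihilator Fitting}

\subsection{The response solves linear differential equations}

Suppose $\tau<\infty$. Let $\gamma_1,\dots,\gamma_K$ be the basis of $\mathrm{span}(B)$ dual to the experts. Let $v_l$ be the least-norm solution of $\tau(a_k-a_K)^\top v_l=\delta_{kl}-\delta_{Kl}$ for $k<K$. Define the constant vector fields
\[
D_k=\gamma_k^\top\nabla_z,\qquad
U_l=v_l^\top\nabla_x-\sum_k(v_l^\top\nabla_x\zeta_k)D_k .
\]
Their coefficients are $\lesssim1$ uniformly in $\tau$, and $\sum_lU_l=0$. The field $D_k$ moves one expert logit, and $U_l$ moves one gate score. With $\Delta_k=\zeta_k-t$,
\begin{equation}\label{eq:rules}
\begin{aligned}
D_k\zeta_j&=\delta_{jk},& D_k\alpha_j&=0,& D_kt&=\alpha_k,\\
U_l\zeta_j&=0,& U_l\alpha_j&=\alpha_j(\delta_{jl}-\alpha_l),& U_lt&=\alpha_l\Delta_l .
\end{aligned}
\end{equation}
For any smooth $G$ it follows that $D_kU_lG(t)=\alpha_l(\delta_{kl}-\alpha_k)G'+\alpha_k\alpha_l\Delta_lG''$. Exchanging $k$ and $l$ and subtracting gives
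\begin{equation}\label{eq:pde}
\cL_{lk}\,G(t)=0,\qquad
\cL_{lk}:=D_kU_l-D_lU_k-(\zeta_l-\zeta_k)D_kD_l .
\end{equation}
The operators $\cL_{lk}$ are unknown, but they lie in the known linear space of \emph{candidates}
\begin{equation}\label{eq:cand}
\cL=\sum_{i,j}A_{ij}\,\partial_{\xi_i}\partial_{z_j}
+\sum_{i,j,k}A'_{ijk}\,x_i\,\partial_{z_j}\partial_{z_k}
+\sum_{i,j,k}T_{ijk}\,z_i\,\partial_{z_j}\partial_{z_k},
\end{equation}
which we give the Euclidean norm of $(A,A',T)$. Write $T(v,v')_i=\sum_{j,k}T_{ijk}v_jv'_k$.

We test a candidate through the moment vector
\[
M(F)=\bigl(\E[\xi^{\nu'}\partial^\nu F]\bigr)_{|\nu|+|\nu'|\le s},
\]
where $s$ is a constant depending only on $L$. For an operator $\mathcal P=\sum c_{\nu'\nu}\xi^{\nu'}\partial^\nu$, integration by parts gives
\begin{equation}\label{eq:stein}
\E[\mathcal PF]=\E[F\,S_{\mathcal P}],\qquad
S_{\mathcal P}=\rho^{-1}\sum c_{\nu'\nu}(-\partial)^\nu(\xi^{\nu'}\rho).
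\end{equation}
Thus $\E[\mathcal Pm]=\E[YS_{\mathcal P}]$ can be estimated by a sample mean. We write $S_z=-\nabla_z\rho/\rho$.

\subsection{Training and deployment}

Each stage uses fresh observations.

\paragraph{Stage 1: expert directions.} Fix an accuracy $\eta$.
\begin{enumerate}[label=(\alph*)]
\item Estimate the vector $w_0=\E\nabla_zm$ and the linear maps $v\mapsto M(v^\top\nabla_zm)$ and $\cL\mapsto M(\cL m)$, each within $\eta$ in operator norm. Let $\hat P$ project onto the top $K$ right singular vectors of the first map. Let $\hat{\mathcal N}$ be spanned by the right singular vectors of the second with singular value in $[0,\sqrt\eta]$.
\item Put $v\wedge v'=vv'^\top-v'v^\top$. For each candidate, let $C_{\cL}$ be the linear map on symmetric $3$-tensors with $C_{\cL}[v^{\otimes3}]=\hat PT(v,v)\wedge v$. Define $Q(W)=\sum_{\cL}\|C_{\cL}[W]\|_F^2$, summed over an orthonormal basis of $\hat{\mathcal N}$.
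\item Draw independent $\chi,\chi'\sim\mathcal N(0,I_J)$, and put $\chi_\vartheta=\chi\cos\vartheta+\chi'\sin\vartheta$. For each $\vartheta$ in a grid of mesh $\sqrt\eta$ on $[0,\pi]$, solve the eigenvalue problem
\[
\min_{\|W\|_F=1}\;Q(W)+\|W(\chi_\vartheta,\cdot,\cdot)\|_F^2 .
\]
If the minimum is at most $\sqrt\eta$, record the top left singular vector of the minimizer, viewed as a $J\times J^2$ matrix. Discard a vector that is within $\eta^{1/8}$ of an earlier one, up to sign.
\item Find the combination of recorded vectors with least $\ell_1$ norm of coefficients that is within $\eta^{1/5}$ of $\hat w_0$ in every coordinate. Output the $K$ vectors with the largest absolute coefficients, signed so that these coefficients are positive. Call them $\hat B=[\hat u_1,\dots,\hat u_K]$.
\end{enumerate}

Stages 2 and 3 each make $n'$ projected steps of size $1/\sqrt{n'}$ against a stochastic direction, one per observation. Each returns a uniformly random iterate.

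\paragraph{Stage 2: gate.} Let $q_\Phi=\mathrm{softmax}(\Phi\bar x)$, where $\|\Phi\|_F\le3\sqrt K\kappa\tau_0$ for a cutoff $\tau_0\ge1$. With $V=Y\hat B^+S_z$, use the direction $((\mathbf 1^\top V)q_\Phi-V)\bar x^\top$. Call the resulting gate $\hat q$.

\paragraph{Stage 3: lengths and baseline.} For $\|\Psi\|_F\le\sqrt K\kappa^2$ and $\omega\in[1/\kappa,\kappa]^K$, put
\[
t_{\Psi,\omega}=\frac{\hat q^\top(\Psi\bar x+\hat B^\top z)}{\omega^\top\hat q}.
\]
Use the direction $(\sigma(t_{\Psi,\omega})-Y)\,(\hat q\bar x^\top,\,-t_{\Psi,\omega}\hat q)$. From the returned iterate set
\[
\hat\alpha_k=\frac{\omega_k\hat q_k}{\omega^\top\hat q},\qquad
\hat\beta_k=\frac{\hat u_k}{\omega_k},\qquad
\hat\psi_k^\top=\frac{\Psi_{k\cdot}}{\omega_k}.
\]
This is again a model of the form \eqref{eq:model}. The solver receives $\hat w=\sum_k\hat\alpha_k\hat\beta_k$.

\section{Theory}

Propositions~\ref{prop:vertex} and~\ref{prop:experts} analyze Stage 1. Theorem~\ref{thm:main} gives the global guarantee, and Theorem~\ref{thm:rate} gives the rate. Throughout, (A1)--(A4) hold, and $s$, $r$, and $C$ are sufficiently large constants depending only on $L$, chosen in that order. Estimates are compared with the truth after relabeling the experts. All proofs are in the appendix.

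\subsection{Every operator that passes the tests fixes every expert direction}

\begin{proposition}[Vertex condition]\label{prop:vertex}
Let $\tau<\infty$. For every candidate $\cL$ and all $h\ne l$,
\[
|\gamma_h^\top T(\beta_l,\beta_l)|\lesssim\|M(\cL m)\|.
\]
\end{proposition}

A small value of $\|M(\cL m)\|$ need not make $\cL m$ small as a function. The proposition extracts the one consequence we need: within the span of the experts, $T(\beta_l,\beta_l)$ is almost parallel to $\beta_l$. Its proof applies a further operator of constant order to $\cL m$. That operator cancels exactly every term involving the other coefficients, including all terms that grow with $\tau$.

\subsection{The fitted operators determine the experts}

\begin{proposition}[Expert recovery]\label{prop:experts}
Let $\tau<\infty$, $\eta\le N^{-C}$, and $u_k=\beta_k/\|\beta_k\|$. Stage 1 uses $\lesssim\eta^{-2}$ observations and $(N/\eta)^{O_L(1)}$ time. With probability at least $1-\delta/4$,
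\[
\max_k\|\hat u_k-u_k\|\lesssim\eta^{1/4}.
\]
\end{proposition}

The quadratic map of $\cL_{lk}$ sends $v$ to $-(\gamma_k^\top v)(\gamma_l^\top v)(\beta_l-\beta_k)$. The resulting cubic equations are solved only by multiples of the experts and of their pairwise differences. Step (c) lists the solutions that survive. Step (d) selects the experts, because routing $\beta_k$ through $\beta_l+(\beta_k-\beta_l)$ strictly increases its length. No spectral gap is needed for the space of annihilators, whose dimension changes in the hard-routing limit.

\subsection{Soft segmentation is learnable at every sharpness}

\begin{theorem}[Global polynomial-time learning]\label{thm:main}
Given $K,\kappa,L$, the design, and $\varepsilon,\delta\in(0,1)$, annihilator fitting uses $(N/\varepsilon)^C$ observations and time. For every $\tau\in(0,\infty]$ allowed by (A3), with probability at least $1-\delta$,
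\[
\E\|\hat w-w\|^2\le\varepsilon,\qquad
\E\|\hat\alpha-\alpha\|_1\le\varepsilon,\qquad
\max_k\bigl(\|\hat\beta_k-\beta_k\|+\|\hat\psi_k-\psi_k\|\bigr)\le\varepsilon .
\]
In particular, $\E\,\mathrm{Reg}\le2B_z\sqrt\varepsilon$.
\end{theorem}

The exponent does not depend on $K$, $\kappa$, or $\tau$. The theorem covers gates for which every $\alpha_k(x)$ stays close to $1/K$ on the whole support. In that case it recovers experts that lie far from every weight vector in the population.

The link between an objective and a proxy outcome is rarely known. Decisions depend only on the direction of $w(x)$, and Stages 1 and 2 never evaluate the link. Call $f:\R\to[0,1]$ \emph{admissible} if $f'$ is a positive Schwartz function, extends to a bounded analytic function on a strip around $\R$, and has a Fourier transform that is nonzero on a dense set. The logistic, probit, and complementary log-log links are admissible.

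\begin{corollary}[Decisions under an unknown link]\label{cor:link}
Replace $\sigma$ in \eqref{eq:model} by an admissible $f$, and suppose that
\[
\E\Bigl[\max_{|a|\le\max_k|\zeta_k|}1/f'(a)\Bigr]\le\kappa.
\]
Let $s,r,C$ depend on $f$ as well as $L$. Using $f$ only through these constants, Stages 1 and 2 run in time $(N/\varepsilon)^C$. With probability at least $1-\delta$, the weights $\hat B\hat q(x)$ have expected regret at most $B_z\varepsilon$.
\end{corollary}

\subsection{The parametric rate needs no oracle}

Let $\theta$ collect the vectors $(\psi_k,\beta_k)$ and the gate coefficients $\tau(c_k-c_K,a_k-a_K)$, $k<K$. Its dimension is $p_{\rm tot}=KJ+(2K-1)(p+1)$, and its Fisher information is $I=\E[\sigma'(t)\nabla_\theta t\,\nabla_\theta t^\top]$.

\begin{theorem}[Parametric rate in polynomial time]\label{thm:rate}
Suppose also that $\tau\le\kappa$ and that the graph on the experts with edges $\{k,l\}$ satisfying $\E[\alpha_k\alpha_l]\ge1/\kappa$ is connected. Then $\lambda_{\min}(I)\gtrsim1$. For $n\ge N^C$, an estimator computable in time polynomial in $n$ satisfies, with probability at least $1-\delta$,
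\[
(\hat\theta-\theta)^\top I(\hat\theta-\theta)\le C_0\frac{p_{\rm tot}}{\delta n},
\qquad
\E\|\hat w-w\|^2\lesssim\frac1n,
\]
where $C_0$ is an absolute constant. Suppose further that, for some $c_F\in(0,1]$, almost every $x$ satisfies $\E[\sigma'(t)(a+v^\top z)^2\mid x]\ge c_F\|v\|^2$ for all $a,v$. Then, on the same event,
\[
\E\|\hat w-w\|^2\le C_0\frac{p_{\rm tot}}{c_F\,\delta n}.
\]
\end{theorem}

The local theorem of \citet{hu2026} assumes identification, nonsingular curvature, and an estimator inside the correct basin. Theorem~\ref{thm:rate} derives all three from conditions on the model and the log.

\subsection{Independence of the experts cannot simply be dropped}

\begin{proposition}[Reduction from noisy parity]\label{prop:hard}
Suppose the weight-error guarantee of Theorem~\ref{thm:main} held for some algorithm with the condition on $B$ replaced by $\|\beta_k\|=1$. Then parities of $\lfloor\log_2p\rfloor$ out of $p$ uniform bits could be learned in polynomial time under label noise of rate $1/4$.
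\end{proposition}

The known algorithms for this parity problem take superpolynomial time; see \citet{valiant2015}.

\appendix
\section{Proofs and scope}

We assume $\tau<\infty$ until the hard-routing paragraph of Appendix~\ref{app:main}. All functions to which \eqref{eq:stein} is applied then have derivatives of polynomial growth, so (A1) justifies integration by parts. For an affine function $y$, $\|y\|$ is the Euclidean norm of its coefficients. We often use
\begin{equation}\label{eq:curv}
\E[1/\sigma'(t)]\le4\,\E e^{|t|}\le4K\kappa .
\end{equation}

\subsection{Four preliminary lemmas}

\begin{lemma}[Anti-concentration]\label{lem:anti}
For a unit vector $v$, the density of $v^\top\xi$ is $\lesssim1$. If $0\le\varphi\le1$ and $\E\varphi\gtrsim1$, then $\E[\varphi y^2]\gtrsim\|y\|^2$ for every affine $y$.
\end{lemma}

\begin{proof}
The density is at most $\int|v^\top\nabla\rho|\lesssim1$. Let $\|y\|=1$ and $0<a\le1/4$. If the linear part of $y$ has norm at least $\sqrt a$, the density bound gives $\Pr(|y|\le a)\lesssim\sqrt a$. Otherwise the intercept exceeds $1/2$ in absolute value, and Markov's inequality gives the same bound. Now use $\E[\varphi y^2]\ge a^2(\E\varphi-\Pr(|y|\le a))$ with $a$ a sufficiently small inverse power of $N$.
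\end{proof}

\begin{lemma}[High derivatives of the link]\label{lem:link}
Let $f$ be admissible and $\varepsilon_0>0$. There are $H_0,H_1\in\mathrm{span}\{f^{(j)}:j\ge9\}$ such that
\[
|H_i(t)-t^i|+|H_i'(t)-(t^i)'|\le\varepsilon_0(1+t^2)\qquad(t\in\R,\ i=0,1).
\]
\end{lemma}

\begin{proof}
Smooth cutoffs approximate $1$ and $t$ in this weighted norm. It therefore suffices to show that the closure of the span, in the norm $\|H\|_\infty+\|H'\|_\infty$, contains all Schwartz functions.

By the Hahn--Banach and Riesz theorems, consider a functional $\ell(H)=\int H\,d\mu_0+\int H'\,d\mu_1$ that vanishes on the span, where $\mu_0,\mu_1$ are finite signed measures. The function $a\mapsto\ell(f^{(9)}(\cdot+a))$ is integrable and real analytic. All its derivatives vanish at zero, so it is zero. Its Fourier transform at frequency $\upsilon$ is $(i\upsilon)^8\widehat{f'}(\upsilon)\,\ell(e^{i\upsilon\cdot})$. Hence the continuous function $\upsilon\mapsto\ell(e^{i\upsilon\cdot})$ vanishes on a dense set, and so everywhere. By Fourier inversion, $\ell$ vanishes on Schwartz functions.
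\end{proof}

The lemma applies to $\sigma$, since $\widehat{\sigma'}(\upsilon)=\pi\upsilon/\sinh(\pi\upsilon)$.

Fix an expert $l$ and define
\[
D=\sum_kD_k,\qquad R=\sum_k(\zeta_k-\zeta_l)D_k,\qquad \cE=DU_l+RD_l .
\]
The operator $D$ commutes with $R$, $\cE$, and each $D_k$. It satisfies $Dt=1$ and $D\Delta_k=D\alpha_k=0$.

\begin{lemma}[Operator identities]\label{lem:alg}
Let $G$ be a smooth function of $t$.
\begin{enumerate}[label=(\roman*)]
\item If $y$ is affine and $D_ky=0$ for all $k$, then $\cE(yG)=(U_ly)G'$. In particular $\cE G=0$.
\item $\cE(\Delta_h\alpha_kG)=(\delta_{kl}-\delta_{hl})\,D(\Delta_h\alpha_kG)$.
\item $(\cE+D_l)D_j=D_j(\cE+\delta_{jl}D)$, and $(\cE+2D_l)D_iD_j=D_iD_j\bigl(\cE+(\delta_{il}+\delta_{jl})D\bigr)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:rules}, $Rt=-\Delta_l$, $R\Delta_h=\Delta_h$, $U_l\Delta_h=-\alpha_l\Delta_l$, and $D_l\Delta_h=\delta_{hl}-\alpha_l$.

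For (i), add $DU_l(yG)=(U_ly)G'+y\alpha_l\Delta_lG''$ and $RD_l(yG)=-y\alpha_l\Delta_lG''$.

For (ii), put $F=\Delta_h\alpha_kG$. Then
\begin{align*}
DU_lF&=\alpha_k\bigl[(\delta_{kl}-\alpha_l)\Delta_hG'-\alpha_l\Delta_lG'+\alpha_l\Delta_l\Delta_hG''\bigr],\\
RD_lF&=\alpha_k\bigl[\alpha_l\Delta_hG'-(\delta_{hl}-\alpha_l)\Delta_lG'-\alpha_l\Delta_l\Delta_hG''\bigr].
\end{align*}
The sum is $(\delta_{kl}-\delta_{hl})\Delta_h\alpha_kG'$.

For (iii), we have $RD_j-D_jR=\delta_{jl}D-D_j$. Hence $\cE D_j=D_j\cE+(\delta_{jl}D-D_j)D_l$, which is the first identity. Applying it twice gives the second.
\end{proof}

\begin{lemma}[Separating a blend]\label{lem:blend}
Let $F=\sum_{k,j}\alpha_k\alpha_jF_{kj}$, where the $F_{kj}$ are polynomials with $U_l^2F_{kj}=0$ and $F_{ll}$ is affine. Then $\|F_{ll}\|\lesssim\|F\|_{L^2}$. In particular, $\max_k\|y_k\|\lesssim\|\sum_k\alpha_ky_k\|_{L^2}$ for affine $y_k$.
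\end{lemma}

\begin{proof}
Put $Z=U_l+2\alpha_l$. By \eqref{eq:rules},
\[
Z(\alpha_k\alpha_jF_{kj})=\alpha_k\alpha_j(\delta_{kl}+\delta_{jl}+U_l)F_{kj}.
\]
Thus $Z^2(Z-1)^2F=\alpha_l^2y$ with $y=4F_{ll}+12U_lF_{ll}$. Multiply by $y$, take expectations, and integrate by parts four times. Since $U_l\alpha_l=\alpha_l(1-\alpha_l)$, no factor of $\tau$ arises, and $\E[\alpha_l^2y^2]\lesssim\|y\|\,\|F\|_{L^2}$. Lemma~\ref{lem:anti} gives $\|y\|\lesssim\|F\|_{L^2}$, and $F_{ll}=(y-3U_ly)/4$. For the last claim take $F_{kj}=y_k$.
\end{proof}

\subsection{Vertex condition proof}

Call a differential operator \emph{tame} if it has polynomial coefficients of size $\lesssim1$ and its total degree in $(\xi,\partial)$ is bounded in terms of $L$. We choose $s$ to exceed the degrees of the tame operators built in this subsection. Each of them then satisfies
\begin{equation}\label{eq:tame}
|\E[\mathcal PF]|\lesssim\|M(F)\|.
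\end{equation}
Fix $l$, and write $\langle F\rangle=\E[\alpha_l^3F]$. Jensen's inequality gives $\langle1\rangle\ge\kappa^{-3}$.

\begin{proof}[Proof of Proposition~\ref{prop:vertex}]
For $h\ne l$ let $\lambda_h=\gamma_h^\top T(\beta_l,\beta_l)$, and put
\[
\bar\lambda=\sum_{h\ne l}\lambda_h,\qquad
y=\sum_{h\ne l}\lambda_h\zeta_h,\qquad
\Lambda=\sum_{h\ne l}\lambda_h\Delta_h=y-\bar\lambda t .
\]

\paragraph{Step 1: assign weights to the terms.}
We claim that $D\cL m$ is a linear combination, with constant coefficients, of terms of two types:
\begin{align*}
&\text{(I)}\quad D_iD_j(\Delta_h\alpha_kG(t)),&&\text{of weight }\delta_{il}+\delta_{jl}+\delta_{kl}-\delta_{hl};\\
&\text{(II)}\quad D_iD_j(y_0G(t)),&&\text{of weight }\delta_{il}+\delta_{jl}.
\end{align*}
In type (II), $y_0$ is affine and is annihilated by every $D_k$.

On functions of $(\alpha,\zeta)$ we have $\nabla_z=\sum_j\beta_jD_j$. Each first derivative of $m$ is a constant combination of the functions $D_km$ and $\Delta_k\alpha_k\sigma'$. So the first sum in \eqref{eq:cand} contributes terms of type (II) and terms of type (I) with $h=k$. The second sum contributes terms of type (II).

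The third sum gives $\sum_{j,k}z^\top T(\beta_j,\beta_k)D_jD_km$. The vector $z-\sum_h\gamma_h\zeta_h$ is affine and is annihilated by every $D_k$, so it contributes terms of type (II). What remains is
\[
\sum_{h,j,k}\gamma_h^\top T(\beta_j,\beta_k)\,\zeta_hD_jD_km .
\]
Write $\zeta_hD_jD_km=D_j((\Delta_h+t)\alpha_k\sigma')-\delta_{hj}D_km$. Applying $D$ gives
\[
D(\zeta_hD_jD_km)=\sum_iD_iD_j(\Delta_h\alpha_k\sigma')+D_jD_k(t\sigma')-\delta_{hj}\sum_iD_iD_k\sigma .
\]
This proves the claim. All weights lie in $\{-1,0,1,2,3\}$. Weight $3$ requires type (I) with $i=j=k=l\ne h$. The terms of weight $3$ therefore sum to $D_l^2(\Lambda\alpha_l\sigma')$.

\paragraph{Step 2: remove the lower weights.}
Let $\Theta=\cE+2D_l$. By Lemma~\ref{lem:alg}(ii) and (iii), $\Theta$ acts as $jD$ on a term of type (I) and weight $j$. By (i) and (iii), $(\Theta-jD)^2$ annihilates a term of type (II) and weight $j$. Since $\Theta$ and $D$ commute,
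\[
(\Theta+D)\,\Theta^2(\Theta-D)^2(\Theta-2D)^2\,D\cL m=144\,D_l^2(\Lambda\alpha_l\sigma^{(8)}).
\]
Define
\[
\Gamma[H]=\alpha_l^3\bigl(\Lambda H'(t)-2\bar\lambda H(t)\bigr).
\]
Because $D_l\Lambda=-\bar\lambda\alpha_l$, the right side above is $144\,\Gamma[\sigma^{(9)}]$. Also $D\Gamma[H]=\Gamma[H']$. Hence, for each fixed $H\in\mathrm{span}\{\sigma^{(j)}:j\ge9\}$, the function $\Gamma[H]$ is a tame operator applied to $\cL m$.

\paragraph{Step 3: obtain positivity.}
We have $\Gamma[1]=-2\bar\lambda\alpha_l^3$ and $\Gamma[t]=\alpha_l^3(y-3\bar\lambda t)$. Assumption (A4) gives $\langle t^2\rangle\le L^2\langle1\rangle$. Using $3|\bar\lambda yt|\le y^2/2+9\bar\lambda^2t^2/2$,
\[
\E\bigl[y\Gamma[t]-3L^2\bar\lambda\Gamma[1]\bigr]
=\langle y^2-3\bar\lambda yt+6L^2\bar\lambda^2\rangle
\ge\tfrac12\langle y^2+\bar\lambda^2\rangle .
\]
Replace $1$ and $t$ inside $\Gamma$ by $H_0$ and $H_1$ from Lemma~\ref{lem:link}. The left side changes by at most
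\[
\varepsilon_0\Bigl\langle(1+t^2)\bigl(|y|+3L^2|\bar\lambda|\bigr)\cdot\bigl(|y|+|\bar\lambda|(|t|+2)\bigr)\Bigr\rangle
\le\varepsilon_0C_L\langle y^2+\bar\lambda^2\rangle .
\]
Here we applied Cauchy--Schwarz at the displayed dot, and then (A4) to the affine functions $y$ and $1$. The constant $C_L$ depends only on $L$, and not on $N$. Fix
\[
\varepsilon_0=\min\{1/(4C_L),\ 1/(2+2L^2)\}.
\]
This fixes $H_0$ and $H_1$ in terms of $L$ alone. By Step 2 and \eqref{eq:tame},
\[
\tfrac14\langle y^2\rangle\le\E\bigl[y\Gamma[H_1]-3L^2\bar\lambda\Gamma[H_0]\bigr]\lesssim\|\lambda\|\,\|M(\cL m)\|.
\]
Lemma~\ref{lem:anti} and (A2) give $\langle y^2\rangle\gtrsim\|y\|^2\gtrsim\|\lambda\|^2$, which finishes the proof.
\end{proof}

The same operators locate the span of the experts. Let $P$ be the orthogonal projector onto it.

\begin{lemma}\label{lem:span}
If $Pv=0$, then $M(v^\top\nabla_zm)=0$. For every $v$, $\|Pv\|\lesssim\|M(v^\top\nabla_zm)\|$.
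\end{lemma}

\begin{proof}
We have $v^\top\nabla_zm=\sum_k(v^\top\beta_k)D_km$, which gives the first claim. By Lemma~\ref{lem:alg},
\[
D_l^2(\cE+D_l)(v^\top\nabla_zm)=(v^\top\beta_l)\,\alpha_l^3\sigma^{(4)}(t).
\]
A fixed polynomial in $D$ turns $\sigma^{(4)}$ into $H_0$. The choice of $\varepsilon_0$ gives $\langle H_0(t)\rangle\ge\langle1\rangle/2$. Thus \eqref{eq:tame} bounds $|v^\top\beta_l|$ for every $l$, and (A2) bounds $\|Pv\|$.
\end{proof}

\subsection{Expert recovery proof}

\begin{proof}[Proof of Proposition~\ref{prop:experts}]
Take $r\ge2(s+4)$. By H\"older's inequality, every variable averaged in step (a) has second moment $\lesssim1$. Chebyshev's inequality gives accuracy $\eta$ from $\lesssim\eta^{-2}$ observations, with probability at least $1-\delta/8$. Lemma~\ref{lem:span} and singular subspace perturbation then give $\|\hat P-P\|\lesssim\eta$.

Let $\mathcal U$ consist of the vectors $u_k$ and the normalized differences $(\beta_k-\beta_l)/\|\beta_k-\beta_l\|$, $k<l$.

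\paragraph{The form $Q$.}
A unit vector $\cL\in\hat{\mathcal N}$ has $\|M(\cL m)\|\le2\sqrt\eta$. Since $Pv=\sum_h(\gamma_h^\top v)\beta_h$, Proposition~\ref{prop:vertex} gives
\begin{equation}\label{eq:Qsmall}
Q(u_k^{\otimes3})\lesssim\eta\qquad\text{for every }k.
\end{equation}
We next show that every unit symmetric tensor $W$ satisfies
\begin{equation}\label{eq:Qlarge}
\mathrm{dist}\bigl(W,\mathrm{span}\{u^{\otimes3}:u\in\mathcal U\}\bigr)\lesssim\sqrt{Q(W)}+\sqrt\eta .
\end{equation}

A candidate with $\cL m=0$ lies within $\sqrt\eta\|\cL\|$ of $\hat{\mathcal N}$. If also $\|\cL\|\lesssim1$, then $\|C_{\cL}[W]\|_F$ is bounded as on the right of \eqref{eq:Qlarge}. This stays true when $\hat P$ is replaced by $P$.

Extend $\gamma_1,\dots,\gamma_K$ by an orthonormal basis $\gamma_{K+1},\dots,\gamma_J$ of $\ker P$. Write $v_i=\gamma_i^\top v$ and $W_{ijk}=W(\gamma_i,\gamma_j,\gamma_k)$. For $\cL_{lk}$ we have $T(v,v)=-v_kv_l(\beta_l-\beta_k)$. In these coordinates, $T(v,v)\wedge v$ has $(l,j)$ entry $-v_kv_lv_j$ for $j\ne k,l$, and $(l,k)$ entry $-v_kv_l(v_k+v_l)$.

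For $h\le K<i$, the candidate $(\beta_h^\top z)(\gamma_i^\top\nabla_z)(\gamma_j^\top\nabla_z)$ also annihilates $m$. Its $(h,k)$ entry is $v_iv_jv_k$ for $k\ne h$. Since $K\ge2$, such an $h$ exists for every $k$.

The following are therefore all $\lesssim\sqrt{Q(W)}+\sqrt\eta$: the entries of $W$ with an index above $K$, the entries with three distinct indices, and the sums $W_{kkl}+W_{kll}$ for distinct $k,l\le K$. Subtracting $\sum_{k<l\le K}W_{kll}(\beta_k-\beta_l)^{\otimes3}$ and a combination of the $\beta_k^{\otimes3}$ leaves only these quantities. This proves \eqref{eq:Qlarge}.

\paragraph{The list.}
For distinct $u,u'\in\mathcal U$, the sine of their angle is $\gtrsim1$ by (A2). The determinant $(\chi^\top u)(\chi'^\top u')-(\chi^\top u')(\chi'^\top u)$ is this sine times the determinant of a standard Gaussian $2\times2$ matrix. With probability at least $1-\delta/8$, all these determinants are $\gtrsim1$ in absolute value, and $\|\chi\|,\|\chi'\|\lesssim1$. Rotating the pair $(\chi,\chi')$ preserves the determinants, so
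\begin{equation}\label{eq:sep}
\max\{|\chi_\vartheta^\top u|,|\chi_\vartheta^\top u'|\}\gtrsim1
\qquad\text{for all $\vartheta$ and all $u\ne u'$ in $\mathcal U$.}
\end{equation}

Let $W$ be a minimizer accepted in step (c). By \eqref{eq:Qlarge}, it is within $\lesssim\eta^{1/4}$ of some $\sum_uc_uu^{\otimes3}$. Hence
\[
\Bigl\|\sum_uc_u(\chi_\vartheta^\top u)\,uu^\top\Bigr\|_F\lesssim\eta^{1/4}.
\]
In the coordinates above, the off-diagonal entry $(k,l)$ of this matrix isolates the term from $\beta_k-\beta_l$. The diagonal entries then isolate the terms from the $\beta_k$. Thus $|c_u\chi_\vartheta^\top u|\lesssim\eta^{1/4}$ for every $u$. By \eqref{eq:sep}, $|c_u|\lesssim\eta^{1/4}$ except for the $u$ that minimizes $|\chi_\vartheta^\top u|$. The recorded vector is therefore within $\lesssim\eta^{1/4}$ of $\pm u$.

Conversely, for each $k$ some grid point has $|\chi_\vartheta^\top u_k|\lesssim\sqrt\eta$. By \eqref{eq:Qsmall}, the minimum there is $\lesssim\eta$, so it is accepted. By \eqref{eq:sep}, the vector it records approximates $\pm u_k$. After duplicates are removed, the list approximates, up to signs, a subset of $\mathcal U$ that contains every $u_k$.

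\paragraph{Removing the differences.}
We have $w_0=\sum_k\pi_ku_k$ with $\pi_k=\|\beta_k\|\,\E[\alpha_k\sigma'(t)]$. Cauchy--Schwarz and \eqref{eq:curv} give $\pi_k\gtrsim1$. These coefficients are feasible in step (d). With signs absorbed, the solution $(c_u)$ therefore satisfies
\[
\|c\|_1\le\sum_k\pi_k,\qquad\Bigl\|\sum_uc_uu-w_0\Bigr\|\lesssim\eta^{1/5}.
\]
Let $v=\sum_k\|\beta_k\|\gamma_k$, so that $v^\top u_k=1$. For the normalized difference $u$ of $\beta_k$ and $\beta_l$,
\[
1-(v^\top u)^2=\frac{2(\|\beta_k\|\|\beta_l\|-\beta_k^\top\beta_l)}{\|\beta_k-\beta_l\|^2}\gtrsim1 .
\]
Consequently
\[
\sum_u|c_u|\,(1-|v^\top u|)\le v^\top w_0-v^\top\sum_uc_uu\lesssim\eta^{1/5}.
\]
The differences thus have coefficients $\lesssim\eta^{1/5}$, and (A2) gives $|c_{u_k}-\pi_k|\lesssim\eta^{1/5}$. Step (d) selects the $K$ experts with the correct signs.
\end{proof}

\subsection{Global learning proof}\label{app:main}

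We use the standard bound for projected steps \citep{zinkevich2003}. Suppose the domain has diameter $R_0$, the iterates are $\theta_i$, and the directions satisfy $\E\|G_i\|^2\lesssim1$. Expanding $\|\theta_{i+1}-\theta^\circ\|^2$ and telescoping gives, for every feasible $\theta^\circ$,
\begin{equation}\label{eq:ogd}
\frac1{n'}\sum_i\E\bigl[G_i\cdot(\theta_i-\theta^\circ)\bigr]\lesssim\frac{1+R_0^2}{\sqrt{n'}} .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on the success of Stage 1. Put
\[
\bar B=[u_1,\dots,u_K],\qquad
\varepsilon_1=\|\hat B-\bar B\|,\qquad
\mu=\sum_k\alpha_k\|\beta_k\|,\qquad
q_k=\frac{\alpha_k\|\beta_k\|}{\mu}.
\]
Then $\mu\in[1/\kappa,\kappa]$, $w=\mu\bar Bq$, and $q$ is the softmax of the scores $\tau g_k+\log\|\beta_k\|$.

\paragraph{The gate.}
By \eqref{eq:stein}, $\E[\varphi(x)YS_z]=\E[\varphi(x)\sigma'(t)w(x)]$ for smooth $\varphi$ with derivatives of polynomial growth. So the mean direction in Stage 2 is within $\lesssim\varepsilon_1$ of $\E[\sigma'(t)\mu\,(q_\Phi-q)\bar x^\top]$. This is the gradient of the convex function
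\[
F(\Phi)=\E\bigl[\sigma'(t)\,\mu\,\mathrm{KL}(q\,\|\,q_\Phi)\bigr].
\]
Let $\Phi^\circ$ give the scores $\min(\tau,\tau_0)g_k+\log\|\beta_k\|$, and let $q^\circ$ be its gate. This point is feasible. If $\tau\le\tau_0$, then $F(\Phi^\circ)=0$.

If $\tau>\tau_0$, let $i$ maximize $g_i(x)$ and put $d_k=g_i-g_k$. For $k\ne i$,
\[
q_k\le\kappa^2e^{-\tau_0d_k},\qquad
-\log q_k^\circ\le\tau_0d_k+\log(K\kappa^2),
\]
while $-\log q_i^\circ\le\kappa^2\sum_{k\ne i}e^{-\tau_0d_k}$. Hence
\[
\mathrm{KL}(q\|q^\circ)\le-\sum_kq_k\log q^\circ_k\lesssim\sum_{k\ne j}e^{-\tau_0|g_k-g_j|/2}.
\]
By (A3) and Lemma~\ref{lem:anti}, each $g_k-g_j$ has density $\lesssim1$. Thus $F(\Phi^\circ)\lesssim1/\tau_0$ in both cases.

Convexity, \eqref{eq:ogd}, and Markov's inequality now bound $F$ at the returned iterate $\hat\Phi$, with probability at least $1-\delta/4$. Pinsker's inequality, Cauchy--Schwarz, and \eqref{eq:curv} turn this into a bound on $\varepsilon_2:=\E\|\hat q-q\|_1$:
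\begin{equation}\label{eq:gate}
\varepsilon_2^2\lesssim F(\hat\Phi)\lesssim\frac1{\tau_0}+\tau_0\varepsilon_1+\frac{\tau_0^2}{\sqrt{n'}} .
\end{equation}

\paragraph{The weights.}
Let $\omega_k^\circ=1/\|\beta_k\|$, let $\Psi^\circ$ have rows $\psi_k^\top/\|\beta_k\|$, and put $t^\circ=t_{\Psi^\circ,\omega^\circ}$. Replacing $(\hat q,\hat B)$ by $(q,\bar B)$ in $t^\circ$ gives $t$. So $\E|t^\circ-t|\lesssim\varepsilon_1+\sqrt{\varepsilon_2}$.

For $t'=t_{\Psi,\omega}$, the inner product of the Stage 3 direction with $(\Psi-\Psi^\circ,\omega-\omega^\circ)$ is exactly
\[
(\sigma(t')-Y)\,(t'-t^\circ)\,\omega^{\circ\top}\hat q .
\]
Apply \eqref{eq:ogd}, replace $Y$ by $\sigma(t)$ and $t^\circ$ by $t$, and use $\omega^{\circ\top}\hat q\ge1/\kappa$. With probability at least $1-\delta/4$, the returned logit $\hat t$ satisfies
\[
\E\bigl[(\sigma(\hat t)-\sigma(t))(\hat t-t)\bigr]\lesssim\varepsilon_3:=n'^{-1/2}+\varepsilon_1+\sqrt{\varepsilon_2}.
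\]

Put $X=\min(|\hat t-t|,1)$. The integrand is at least $e^{-|t|-1}X^2/4$, so Cauchy--Schwarz and \eqref{eq:curv} give $\E X\lesssim\varepsilon_3^{1/2}$. Both logits have fourth moments $\lesssim1$. Therefore
\[
\E(\hat t-t)^2\le\E\bigl[X(1+(\hat t-t)^2)\bigr]\lesssim\varepsilon_3^{1/4}.
\]
The gradient $\nabla_z(\hat t-t)=\hat w-w$ depends only on $x$ and has norm $\lesssim1$. By \eqref{eq:stein},
\begin{equation}\label{eq:slope}
\E\|\hat w-w\|^2=\E\bigl[(\hat t-t)(\hat w-w)^\top S_z\bigr]\lesssim\varepsilon_3^{1/8}.
\end{equation}

\paragraph{The parameters.}
Call a quantity small if it is $\lesssim\varepsilon_3^c$ for an absolute constant $c>0$. Applying $\mathbf1^\top\bar B^+$ to $\hat w-w$ shows that $1/(\omega^\top\hat q)-1/(\omega^{\circ\top}q)$ is small in $L^2$. Hence so is
\[
\mu\,(\omega-\omega^\circ)^\top q=\sum_k\alpha_k(\omega_k\|\beta_k\|-1).
\]
By Lemma~\ref{lem:blend}, $\omega-\omega^\circ$ is small. It follows that $\E\|\hat\alpha-\alpha\|_1$ is small. Then
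\[
\sum_k\alpha_k(\hat\zeta_k-\zeta_k)=\hat t-t+\sum_k(\alpha_k-\hat\alpha_k)\hat\zeta_k
\]
is small in $L^2$. A second use of Lemma~\ref{lem:blend} shows that each $\|\hat\zeta_k-\zeta_k\|$ is small.

Choose $\tau_0$ to be a large power of $N/\varepsilon$, and then choose $1/\eta$ and $n'$ to be larger powers. Proposition~\ref{prop:experts} and \eqref{eq:gate} make every error at most $\varepsilon$. None of these choices depends on $\tau$. The regret bound follows from \eqref{eq:regret}.

\paragraph{Hard routing.}
Let $\tau=\infty$, and suppose first that $p\ge K-1$. Choose $a_k^{(j)}\to a_k$ so that the matrix of differences has $K-1$ singular values of size at least $1/j$, and use sharpness $j$. Ties among the $g_k$ have probability zero, so these soft gates converge almost surely to the hard gate.

For large $j$, the soft models satisfy the assumptions with $(2\kappa,2L)$. For (A4), both sides are quadratic forms in $y$ that converge by dominated convergence, and the limit on the right is positive definite. Run the algorithm with these parameters and with $\varepsilon/4$ in place of $\varepsilon$. It is the same algorithm for all large $j$. The law of its finite sample converges in total variation, and the targets $w$ and $\alpha$ converge in $L^2$. The guarantee therefore passes to the limit.

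If $p<K-1$, append independent standard Gaussian coordinates to $x$. This preserves (A4) and enlarges $\kappa$ by a constant factor. After training, freeze the added coordinates at one random draw. By Markov's inequality, running at a polynomially smaller accuracy gives the stated bounds.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:link}]
The analysis of Stages 1 and 2 used four properties of $\sigma$: bounded derivatives, $\sigma'>0$, Lemma~\ref{lem:link}, and $\E[1/\sigma'(t)]\lesssim1$. All four hold for $f$, and the last holds for every gate, including those approximating a hard one. So $\hat B\hat q$ approximates $\bar Bq=w/\mu$ in $L^2$ to any inverse-polynomial accuracy. The weights $\hat B\hat q$ and $\mu\hat B\hat q$ induce the same decisions. Apply \eqref{eq:regret} to the latter.
\end{proof}

\subsection{Parametric rate proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
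We bound the information, reach the basin, and then minimize within it.

\paragraph{Information.}
Take a unit direction $\dot\theta$. It changes $\zeta_k$ by an affine function $\dot\zeta_k$ and the $k$th gate logit by an affine function $y_k(x)$, with $y_K=0$. Then
\[
\dot\alpha_k=\alpha_k\sum_j\alpha_j(y_k-y_j),\qquad
\dot t=\sum_{k,j}\alpha_k\alpha_j\bigl[\dot\zeta_k+(y_k-y_j)\zeta_k\bigr].
\]
Let $\iota=\dot\theta^\top I\dot\theta=\E[\sigma'(t)\dot t^2]$, and suppose $\iota\le1$. Here call a quantity small if it is $\lesssim\iota^c$ for an absolute $c>0$.

By \eqref{eq:curv}, $\|\dot t\|_{L^1}$ is small. So is $\|\dot t\|_{L^2}$, since $\|\dot t\|_{L^2}^2\le\|\dot t\|_{L^1}^{1/2}\|\dot t\|_{L^3}^{3/2}$. Because $U_l\zeta_k=0$, Lemma~\ref{lem:blend} applies to $\dot t$, and every $\|\dot\zeta_l\|$ is small. Thus $\sum_k\dot\alpha_k\zeta_k$ is small in $L^2$. Its $z$-gradient is $B\dot\alpha$, so the argument of \eqref{eq:slope} shows that $\dot\alpha$ is small in $L^2$. Therefore
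\[
\E\sum_ky_k\dot\alpha_k=\sum_{k<j}\E\bigl[\alpha_k\alpha_j(y_k-y_j)^2\bigr]
\]
is small. By Lemma~\ref{lem:anti}, $\|y_k-y_j\|$ is small along every edge of the overlap graph. Connectivity and $y_K=0$ make every $\|y_k\|$ small. So $1=\|\dot\theta\|\lesssim\iota^c$, which gives $\iota\gtrsim1$.

\paragraph{Reaching the basin.}
Run Theorem~\ref{thm:main} on half the sample with failure probability $\delta/2$ and accuracy $\varepsilon$ a small inverse power of $N$. For an edge $\{k,j\}$, the event
\[
\{\alpha_k\alpha_j\ge1/(2\kappa),\ \|\hat\alpha-\alpha\|_1\le\sqrt\varepsilon\}
\]
has probability at least $1/(2\kappa)-\sqrt\varepsilon$. On it, the affine function $\log(\hat\alpha_k/\hat\alpha_j)-\log(\alpha_k/\alpha_j)$ is $\lesssim\sqrt\varepsilon$ in absolute value. Lemma~\ref{lem:anti} bounds its coefficients by $\lesssim\sqrt\varepsilon$. By connectivity, we obtain $\tilde\theta$ with $\|\tilde\theta-\theta\|\le\varrho$ for any prescribed inverse power $\varrho$ of $N$.

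\paragraph{The convex step.}
Let $\ell_n$ be the mean logistic loss on the other half. Within distance $1$ of $\theta$, the first three derivatives of a single loss are $\lesssim1+\|\xi\|^6$. At $\theta$, its expected Hessian is $I$, and its gradient has mean zero and covariance $I$. Take $\varrho$ small and $n\ge N^C$. By the Chebyshev and Markov inequalities, with probability at least $1-\delta/2$,
\[
\nabla^2\ell_n\succeq I/2\ \text{ within distance $2\varrho$ of $\theta$},
\qquad
\|\nabla\ell_n(\theta)\|_{I^{-1}}^2\le\frac{8p_{\rm tot}}{\delta n}.
\]
Minimize $\ell_n$ to accuracy $1/n$ over the ball of radius $\varrho$ around $\tilde\theta$. This is a convex problem, and the ball contains $\theta$. The output satisfies
\[
\tfrac14\|\hat\theta-\theta\|_I^2\le\|\nabla\ell_n(\theta)\|_{I^{-1}}\|\hat\theta-\theta\|_I+1/n,
\]
which proves the first bound. In particular, $\|\hat\theta-\theta\|^2\lesssim1/n$.

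Let $\dot w$ and $\dot t$ be the linearizations in the direction $\hat\theta-\theta$. Taylor's theorem gives $\E\|\dot w\|^2\lesssim1/n$ and $\E\|\hat w-w-\dot w\|^2\lesssim1/n^2$. This proves the second bound. Finally, $\dot t$ equals $\dot w(x)^\top z$ plus a function of $x$. The curvature condition thus gives $c_F\E\|\dot w\|^2\le\|\hat\theta-\theta\|_I^2$. The remainder is absorbed when $n\ge N^C$.
\end{proof}

\subsection{Parity reduction proof}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
Let $X$ be uniform on $\{\pm1\}^p$, and let $Y'\in\{\pm1\}$ satisfy $\E[Y'\mid X]=\frac12\prod_{i\in\mathcal S}X_i$, where $|\mathcal S|=k=\lfloor\log_2p\rfloor$. Form $x$ by adding to each $X_i$ independent noise with the standard smooth bump density, scaled to $[-1/(2p),1/(2p)]$. Draw a scalar $z$ from the bump density on $[-1,1]$. Set $Y=1$ with probability $\frac12+Y'\tanh(z/2)$, which lies in $[0,1]$. Then
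\[
\Pr(Y=1\mid x,z)=\sigma\Bigl(z\prod_{i\in\mathcal S}X_i\Bigr).
\]
This is \eqref{eq:model} with $\tau=\infty$, zero baseline, and
\[
g_j=(2j-k)\sum_{i\in\mathcal S}x_i-\tfrac12(2j-k)^2,\qquad\beta_j=(-1)^{k-j},\qquad j=0,\dots,k.
\]
Each segment has mass at least $2^{-k}\ge1/p$. The remaining assumptions hold with $L=1$ and $\kappa$ polynomial in $p$. If $\E(\hat w-w)^2\le\varepsilon$, the sign of $\hat w$ predicts the parity with error at most $\varepsilon$.
\end{proof}

\subsection{Scope}\label{app:scope}

\paragraph{Gaussian designs.}
Let $\xi$ be standard Gaussian and let the baseline $b$ be affine. Suppose that $\|\beta_k\|$, $\|\nabla b\|$, and $|\E[\alpha_k^3b]|/\E[\alpha_k^3]$ are at most $L_0$, where $L_0\ge1$. Since $\alpha_k$ is log-concave, the probability measure proportional to $\alpha_k^3\rho$ is $1$-strongly log-concave. Under it, affine functions satisfy $\|y\|_{L^4}=O(\|y\|_{L^2})$, and $b$ is sub-Gaussian about its mean at scale $L_0$. Also $z$ remains standard Gaussian and independent of $x$. Hence $\|t\|_{L^8}=O(L_0)$ under this measure, and Cauchy--Schwarz gives the second part of (A4) with $L=O(L_0)$.

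\paragraph{Limitations.}
The exponent depends on $L$ through Lemma~\ref{lem:link}. It is large, and we have not computed it, so the result establishes tractability and does not supply a practical implementation. It says nothing about gradient descent on the OTSS likelihood. The nonlinearity of the link is used in an essential way. The assumptions require $J\ge K$, and $p\ge K-1$ for a soft gate. They also require a smooth logged design with known scores, which excludes logs supported on a fixed finite library. The feasible set used at deployment may be finite or combinatorial.

\end{document}
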